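# Approximately Low Logit Rank Captures Quantum Logspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golowich, Liu and Shetty showed that language models of approximately low logit rank can be learned efficiently from logit queries. Models of *exactly* low logit rank are linear recurrences. We ask what the approximate class can compute, and show that the answer is nonuniform quantum logarithmic space.

Every model with polynomial rank, polynomially bounded logits and small enough approximation error can be sampled using logarithmically many qubits. Conversely, such a model can carry out any quantum logspace computation in a single token, once its prompt has been written three times. Two copies provably do not suffice. The same construction gives models with linear rank and arbitrarily small approximation error that are far in KL divergence from every model whose exact rank and logits are subexponential.

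## 1 Introduction

A useful abstraction of language models must be narrow enough to analyze and broad enough to contain interesting models. One candidate is *low logit rank* [GLS25a]. It requires a matrix of logits, indexed by prefixes and continuations, to be close to a matrix of low rank. In [GLS25b], Golowich, Liu and Shetty defined closeness in an average sense and measured it on a real model. They proved that any model satisfying the definition with small enough error is learnable from logit queries.

The exact version of the property has a complete description: the logits come from a linear recurrence that reads the text once [GLS25a]. We know of no such description for the approximate version, to which the learning theorem applies. That class contains the linear recurrences. It can also be sampled in polynomial time, since the learned model of [GLS25b] solves one linear program per token. These bounds are far apart.

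> **Question.** What can a model of approximately low logit rank compute in a single token?

We answer this when the only scratch work allowed is repeating the prompt.

### 1.1 Low logit rank and quantum logspace

Let $\Sigma$ be an alphabet of size $q\ge2$. A *model* is a distribution $M$ on $\Sigma^T$ with full support, and $M_{s:t}$ is its marginal on positions $s,\dots,t$. Its mean-centered *logits* are
$$L(z\mid y)=\log M(z\mid y)-\frac1q\sum_{z'}\log M(z'\mid y).$$
The model has *range* $\Lambda\ge1$ if $|L|\le\Lambda$ everywhere. Juxtaposition denotes concatenation.

**Definition 1.1** ([GLS25b]). $M$ has *$\varepsilon$-approximate logit rank $d$* if for every cut $0\le s<T$ there is a matrix $\mathcal L^{(s)}$ of rank at most $d$ such that, for all $s<t\le T$,
$$\mathbb E\,\big|\mathcal L^{(s)}(h,(f,z))-L(z\mid hf)\big|\le\varepsilon .$$
Here the history $h\sim M_{1:s-1}\times\mathrm{Unif}(\Sigma)$, the future $f\sim M_{s+1:t-1}$ and the token $z\sim\mathrm{Unif}(\Sigma)$ are independent. For $s=0$ the history is empty. $M$ has *exact* logit rank $d$ if the matrices can be taken equal to the logits in every entry.

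A *quantum program* of size $S$ runs for at most $S$ steps on a Hilbert space of dimension at most $S$. It starts in a fixed state. Each step reads a fixed input position and applies a channel determined by the step and the token read. A final measurement gives the output. Programs of polynomial size are the nonuniform form of quantum logspace, and with bounded error they define $\mathsf{BQL/poly}$.

Since Definition 1.1 is an average-case condition, we first compare average-case classes.

**Definition 1.2.** A *$k$-copy family* is a sequence of models $M_n$ on $\{0,1\}^{kn+1}$ such that, for some $d,\Lambda\le\mathrm{poly}(n)$ and $\varepsilon=n^{-\omega(1)}$:

- $M_n$ has $\varepsilon$-approximate logit rank $d$ and range $\Lambda$;
- its first $kn$ tokens are within total variation distance $\varepsilon$ of $x^k$, for uniform $x\in\{0,1\}^n$.

Its *loss* on $g:\{0,1\}^*\to\{0,1\}$ is $\mathbb E_x[-\log M_n(g(x)\mid x^k)]$. We write $g\in\mathsf{LLR}_k$ if for every $c$ some $k$-copy family has loss $O(n^{-c})$. We write $g\in\mathsf{HeurBQL/poly}$ if for every $c$ there are polynomial-size quantum programs that compute $g$ on uniform $x$ with error probability $O(n^{-c})$.

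### 1.2 Our contributions

For $n=3\ell$, split $x=amb$ into equal blocks and let $\mathrm{GIP}(x)=\sum_i a_im_ib_i \bmod 2$. This function is computable in logarithmic space. In statements about it, $n$ ranges over multiples of 3.

**Theorem 1.3 (Main theorem).**

1. For every $3\le k\le\mathrm{poly}(n)$, we have $\mathsf{LLR}_k=\mathsf{HeurBQL/poly}$.
2. For $k\le2$, every $k$-copy family has loss at least $\log2-o(1)$ on $\mathrm{GIP}$. That is, it does asymptotically no better than a fair coin.

Thus the third copy of the prompt strictly increases the power of the class, and further copies add nothing. Both inclusions in part 1 extend to general text distributions.

**Theorem 1.4 (Simulation).** There is a constant $c>0$ such that the following holds for $\delta\in(0,1)$. Let $M$ have range $\Lambda$ and $\varepsilon$-approximate logit rank $d$, where
$$\varepsilon\le c\,\delta^4/(T^{7.5}q^{8.5}d^{2.5}).$$
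Then there are quantum programs $\Pi_1,\dots,\Pi_T$ of size $\mathrm{poly}(T,q,d,\Lambda,1/\delta)$ with
$$\sum_t\mathbb E_{y\sim M}\,\mathrm{TV}\big(\Pi_t(y_{<t}),M(\cdot\mid y_{<t})\big)\le\delta .$$
In particular, generating each token with $\Pi_t$ gives a distribution within $\delta$ of $M$.

For $x\in\Sigma^n$, let $\mathrm{echo}(x)\in\Sigma^{n^2}$ be the concatenation of $x_{<t}x_{\le t}$ over $t=1,\dots,n$. This encoding only copies tokens.

**Theorem 1.5 (Converse).** Let $Q$ be a distribution on $\Sigma^n$ whose next-token distributions are sampled by quantum programs of size $S$. For all $\varepsilon,\delta\in(0,1)$, some model within total variation distance $\delta+\varepsilon$ of $\mathrm{echo}(Q)$ has $\varepsilon$-approximate logit rank $d=\mathrm{poly}(n,q,S,1/\delta)$ and range $\mathrm{poly}(d)+\log(1/\varepsilon)$.

The rank here does not depend on $\varepsilon$, and the length of the text does not depend on the running time of the programs.

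Section 5.6 gives three further implications:

- Approximate and exact logit rank are exponentially far apart, even as $\varepsilon\to0$.
- The worst-case version of $\mathsf{LLR}_3$ is exactly $\mathsf{BQL/poly}$.
- With exponentially large logits, quantum logspace is replaced by unbounded-error probabilistic logspace, $\mathsf{PL}$.

Like the learning theorem of [GLS25b], our upper bounds need $\varepsilon$ to be much smaller than the errors measured in practice. Some such condition is necessary. For any $g$, the average of $(-1)^{g}$ over $k$ blocks is within $1/k$ of a rank-two matrix at every cut.

## 2 Technical Overview

### 2.1 Computing with three copies

An exact recurrence can simulate a quantum program if it gets a fresh copy of the prompt for every step. To manage with three copies, we use the fact that the history and the future in Definition 1.1 are each well formed, although they come from different prompts. Call the three blocks of such a spliced text $u,v,w$. A cut in $u$ leaves $v=w$, and a cut in $w$ leaves $u=v$.

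**Main Idea 2.1.** *Run the program's state forward on $u$, run its observable backward on $w$, and use $v$ only to join them.*

We arrange that the result is the program's value on $u$ when $u=v$, and its value on $w$ when $v=w$. Cuts in the outer blocks then have rank one. At a cut in the middle block, the result is a short sum of inner products between states and observables.

### 2.2 Sampling by least squares

The sampler of [GLS25b] writes each prefix of the text as a bounded combination of sampled histories. The coefficients satisfy a chain of linear equations. Solving these equations from left to right can amplify errors exponentially, which is why that paper uses a linear program.

**Main Idea 2.2.** *The suffixes of the text give a bounded approximate solution to the transposed system.*

Once both the system and its transpose have bounded approximate solutions, ridge regression recovers the logit. The ridge problem is well conditioned, so it can be solved in quantum logspace.

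### 2.3 Why two copies fail

Consider the text $amb\,am'b$. The cut after $m$ shows that the logit depends on $m$ through a few functions of $(a,m)$. The cut before $m'$ shows that it depends on $m'$ through a few functions of $(m',b)$. Setting $m'=m$ writes the logit as a short sum of terms $\alpha(a,m)\beta(m,b)\Gamma(a,b)$. Such terms have exponentially small correlation with $\mathrm{GIP}$.

The difficulty is that these texts have exponentially small probability in Definition 1.1. We overcome it by showing that a low-rank matrix which is small on independent rows and columns is also small on correlated ones.

## 3 Related Work

**Logit rank.** The closest works are [GLS25a, GLS25b]. The first identifies exact logit rank with time-varying input-switched affine networks, and shows that these express copying, noisy parities and state space layers. Our linear system is adapted from the linear program of the second. Barycentric spanners are from [AK08], and their distributional form is used in [LM25, GLS25b].

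**Quantum logspace.** Well-conditioned matrices can be inverted in quantum logspace [Ta13], and this problem is complete for the class [FL18, FR21]. Powers of contractions are treated in [GRZ21]. Lemma 5.7 is a nonuniform instance of these ideas, proved here for completeness. Jeffery [Jef19], building on Reichardt [Rei09], relates quantum space to approximate span programs. Our two bounded solutions play the role of span program witnesses. Formula (1) below rearranges the hybrid argument [BBBV97], and it has the shape of a doubly robust estimator [RRZ94].

**Expressivity and repetition.** Complexity classes have been used to bound particular architectures, including transformers [MS23] and linear recurrent networks [MJLLS26]. Our class is defined without reference to an architecture. Repeating a prompt is known to help recurrent models [Aro+24] and production models [LKM25]; we do not claim that our theorem explains those experiments. The correlation bound for $\mathrm{GIP}$ is due to Babai, Nisan and Szegedy [BNS92].

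## 4 Construction and Algorithm

### 4.1 Preliminaries on programs and splices

A *linear branching program* of length $\tau$ and dimension $D$ computes
$$f(x)=o^\top U_{\tau,x_{i_\tau}}\cdots U_{1,x_{i_1}}\xi ,$$
where the positions $i_j$ are fixed, $U_{j,a}\in\mathbb R^{D\times D}$ and $o,\xi\in\mathbb R^D$. It has *magnitude* $B\ge1$ if $|o^\top U_{\tau,a_\tau}\cdots U_{1,a_1}\xi|\le B$ for all $a_1,\dots,a_\tau\in\Sigma$.

Channels act linearly on Hermitian matrices. So if a quantum program of size $S$ has outputs in $[-B,B]$, its expected output is computed with length $S$, dimension $S^2$ and magnitude $B$. We freely give quantum programs coin flips and classical registers with polynomially many values. A position named by a register is read by sweeping over the input.

The next definition isolates a single logit.

**Definition 4.1.** Let $F:\Sigma^t\to\mathbb R$ and let $P$ be a distribution on $\Sigma^t$. The pair $(F,P)$ is *$(\varepsilon,d)$-spliceable* if for each $s\in[t]$ there is a function
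$$G_s(y)=\langle\phi_s(y_{\le s}),\psi_s(y_{>s})\rangle,\qquad\phi_s,\psi_s\text{ valued in }\mathbb R^d,$$
such that $\mathbb E\,\mathrm{err}_s(Y,Z)\le\varepsilon$ for independent $Y,Z\sim P$, where
$$\mathrm{err}_s(Y,Z)=\sum_{a\in\Sigma}\big|(F-G_s)(Y_{<s}\,a\,Z_{>s})\big| .$$

Suppose $M$ has $\varepsilon$-approximate logit rank $d$. Then $(L(z\mid\cdot),M_{1:t})$ is $(q^2\varepsilon,d)$-spliceable for all $z$ and $1\le t<T$, with one factor of $q$ for each uniform token in Definition 1.1.

### 4.2 Model description

Let $f$ be computed by a linear branching program. Let $J_j(u,v,w)$ be the program's value when the steps before $j$ read $u$, step $j$ reads $v$, and the steps after $j$ read $w$. Define
$$f^\sharp(u,v,w)=\sum_{j=1}^{\tau}J_j(u,v,w)-\sum_{j=1}^{\tau-1}J_j(u,u,w).\tag{1}$$
If the input is empty, put $f^\sharp=f$.

Fix $0\le p<n$. A *layout* $\pi$ is a word of length $T$ in the symbols $x_1,\dots,x_n$ with two properties:

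- all symbols occur, and their first occurrences are in order;
- for $t>p$, the first occurrence of $x_t$ immediately follows three consecutive copies of $x_{<t}$.

Examples are $\mathrm{echo}(x)$ with $p=0$, and $(x_{<n})^kx_n$ with $p=n-1$ and $k\ge3$.

Suppose we are given programs $f_{t,z}$ on $\Sigma^{t-1}$, for $t>p$ and $z\in\Sigma$, with parameters at most $\tau,D,B$. Fix $\varepsilon\in(0,1)$ and put $\lambda=\log(4\tau BTq/\varepsilon)$.

> **Construction 1.** Sample each token from the softmax of the following scores.
>
> 1. At the first occurrence of $x_t$ with $t\le p$, all scores are $0$.
> 2. At a later occurrence of any $x_t$, the token found at its first occurrence has score $\lambda$. All other scores are $0$.
> 3. At the first occurrence of $x_t$ with $t>p$, token $z$ has score $f^\sharp_{t,z}(u,v,w)$. Here $u,v,w$ are the three preceding blocks of length $t-1$.

### 4.3 Algorithm description

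Let $(F,P)$ be $(\varepsilon,d)$-spliceable on $\Sigma^t$, and fix $\gamma\in(0,1)$. Set
$$r=(q+1)d,\qquad N=\lceil4tr/\gamma\rceil,\qquad\rho=\gamma/(6tr).$$
Write $e_1$ for the first standard basis vector.

> **Algorithm 2.**
>
> 1. Draw independent $Y^1,\dots,Y^N,Z^1,\dots,Z^N\sim P$. For $s\in[t]$ and $a\in\Sigma$, store the $N\times N$ tables
> $$H_s[j,i]=F(Y^i_{\le s}Z^j_{>s}),\qquad H_{s,a}[j,i]=F(Y^i_{<s}\,a\,Z^j_{>s}).$$
> 2. On input $y\in\Sigma^t$, let $Ac=b$ be the following system in $c=(c_1,\dots,c_t)\in(\mathbb R^N)^t$:
> $$H_1c_1=H_{1,y_1}e_1,\qquad H_sc_s-H_{s,y_s}c_{s-1}=0\quad(2\le s\le t).$$
> 3. With $o=(0,\dots,0,H_t^\top e_1)$, return $\hat F(y)=o^\top(A^\top A+\rho^2I)^{-1}A^\top b$.

## 5 Analysis

### 5.1 Technical preliminaries

**Lemma 5.1.**

(a) A compact subset of an $r$-dimensional real vector space contains at most $r$ vectors of which every element is a combination with coefficients in $[-1,1]$.

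(b) Let $u_0,\dots,u_N$ be i.i.d. in $\mathbb R^r$. With probability at least $1-r/(N+1)$, the vector $u_0$ is a combination of at most $r$ of the others, with coefficients in $[-1,1]$.

(c) Let $\Delta$ be a matrix of rank at most $r$ with $\mathbb E_{\mu\times\nu}|\Delta|\le\epsilon$. Then $\mathbb E\sqrt{|\Delta(h,f)|}\le\sqrt{r\epsilon}$ under every coupling $(h,f)$ of $\mu$ and $\nu$.

*Proof.* For (a), choose from the set a basis of its span with maximum volume, and apply Cramer's rule.

For (b), part (a) shows that at most $r$ of the $N+1$ vectors fail to be such a combination of the others. By symmetry, each index fails with the same probability.

For (c), apply (a) to the unit ball of the column space of $\Delta$ in $L^1(\mu)$. This gives at most $r$ functions $u_i$ of norm at most one such that, on the support of $\mu$,
$$|\Delta(h,f)|\le\Big(\sum_i|u_i(h)|\Big)\,\|\Delta(\cdot,f)\|_{L^1(\mu)}.$$
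The two factors have means at most $r$ and $\epsilon$. Take square roots and apply Cauchy–Schwarz. ∎

**Lemma 5.2** ([BNS92]). Let $\chi=(-1)^{\mathrm{GIP}}$ and let $\alpha,\beta,\Gamma$ take values in $[-1,1]$. For uniform $a,m,b\in\{0,1\}^\ell$,
$$\big|\mathbb E\,\chi(amb)\,\alpha(a,m)\beta(m,b)\Gamma(a,b)\big|\le(3/4)^{\ell/4}.$$

*Proof.* Apply Cauchy–Schwarz twice, duplicating $b$ to remove $\alpha$ and then $m$ to remove $\Gamma$. The fourth power of the left side is at most
$$\mathbb E_{m,m',b,b'}\big|\mathbb E_a(-1)^{\sum_ia_i(m_i+m_i')(b_i+b_i')}\big|=(3/4)^\ell.\qquad∎$$

For a $k$-copy family, let $F=L(0\mid\cdot)$ be the logit of the last token, and let $P_k$ be the law of $x^k$. Write $\chi=(-1)^g$. Then $M(g(x)\mid x^k)=1/(1+e^{-2\chi(x)F(x^k)})$. By convexity of $u\mapsto\log(1+e^{-2u})$,
$$\text{loss}\ \ge\ \log2-\mathbb E_x\,\chi(x)F(x^k).\tag{2}$$

**Lemma 5.3.** In a $k$-copy family, $(F,P_k)$ is $(48\Lambda\varepsilon,d)$-spliceable.

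*Proof.* The pair $(F,M_{1:kn})$ is $(4\varepsilon,d)$-spliceable. Fix $s$. Call a prefix $Y_{<s}$ or a suffix $Z_{>s}$ *light* if its probability under $M$ is less than half its probability under $P_k$. The light prefixes have $P_k$-probability at most $2\varepsilon$, and so do the light suffixes.

Set the corresponding rows and columns of $G_s$ to zero, which does not increase the rank. These entries contribute at most $4\varepsilon\cdot2\Lambda$ to the error under $P_k$. The other entries contribute at most $4\cdot4\varepsilon$. ∎

### 5.2 Analysis of the construction

**Lemma 5.4.** We have $f^\sharp(u,u,w)=f(u)$, $f^\sharp(u,w,w)=f(w)$ and $|f^\sharp|\le(2\tau-1)B$. Across any cut with $u$ on the left and $w$ on the right, $f^\sharp$ has rank at most $(2\tau-1)D$.

*Proof.* If $v=u$, everything in (1) cancels except $J_\tau(u,u,w)=f(u)$. If $v=w$, then $J_j(u,w,w)=J_{j-1}(u,u,w)$ for $j\ge2$. So everything cancels except $J_1(u,w,w)=f(w)$.

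Each of the $2\tau-1$ terms is at most $B$ in absolute value. Each is a row vector depending on $w$, times a matrix depending on one token, times a column vector depending on $u$. Absorbing the matrix into the side of the cut that contains its token shows that the term has rank at most $D$. ∎

**Lemma 5.5.** Let $Q$ be the distribution in which $x_{\le p}$ is uniform and $x_t\sim\mathrm{softmax}(f_{t,\cdot}(x_{<t}))$ for $t>p$. The model $M$ of Construction 1 has the following properties:

- $M(\pi(x))=\kappa Q(x)$ for all $x$, where $\kappa\ge1-\varepsilon/(4\tau B)$;
- it has range $4\tau B+\lambda$;
- it has $\varepsilon$-approximate logit rank $1+qn+2q\tau D$.

*Proof.* Call the texts $\pi(x)$ *well formed*. On a well-formed prefix, the scores in rule 3 equal $f_{t,z}(x_{<t})$ by Lemma 5.4. Each use of rule 2 copies correctly with the same probability, which is at least $1-qe^{-\lambda}$. This proves the first claim. The second follows from Lemma 5.4 after mean-centering.

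Fix a cut $s$. In columns whose predicted token falls under rule 1 or 2, let $\mathcal L^{(s)}$ equal the true logits. As functions of the history, these columns lie in the span of the constant function and at most $qn$ indicators of the form "the first occurrence of $x_t$ holds $z$".

Now consider a column under rule 3, with blocks $u,v,w$. There are three cases.

1. *The cut is at or before the end of $u$.* Use the mean-centered scores $f_{t,z}(w)$, which do not depend on the history. The future contains $v$ and $w$. So these are the true logits whenever the future comes from a well-formed text.
2. *Position $s$ lies in $v$.* Use the true logits. By Lemma 5.4, the columns for this $t$ and all $z$ span at most $q(2\tau-1)D$ dimensions.
3. *Position $s$ lies in $w$.* Use the mean-centered scores $f_{t,z}(u)$, which span at most $q$ dimensions. The blocks $u,v$ lie in the first $s-1$ positions, so the uniform last token of the history does not affect them. These are the true logits whenever those positions come from a well-formed text.

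In cases 2 and 3, $x_t$ is the first new symbol after position $s$. So for a given $s$ these cases arise for at most one $t$, which gives the rank bound. In cases 1 and 3, an entry is wrong with probability at most $1-\kappa$, and by at most $4\tau B$. The expected error is therefore at most $\varepsilon$. ∎

All entries of these matrices are bounded by the range $\Lambda$. By Lemma 5.1(a), they have rank-$d$ factorizations with vectors of norm at most $\Lambda\sqrt d$. So the models also satisfy the boundedness hypothesis of the learning theorem in [GLS25b].

### 5.3 Analysis of the algorithm

**Lemma 5.6.** If $\varepsilon\le\gamma^4/(600\,t^{3.5}r^{2.5})$, then $|\hat F(y)-F(y)|\le\gamma$ with probability at least $1-\gamma$ over the tables and an independent $y\sim P$.

*Proof.* Put $Y^0=Z^0=y$, $R=\sqrt{tr}$ and
$$\eta=\sum_{s=1}^t\ \sum_{\substack{0\le i,j\le N\\(i,j)\ne(0,0)}}\mathrm{err}_s(Y^i,Z^j).$$
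Every pair in the sum is independent, and $N+1\le5tr/\gamma$. Hence $\mathbb E\eta\le25t^3r^2\varepsilon/\gamma^2$. By Markov's inequality, $\eta\le\rho R/2=\gamma/(12R)$ except with probability $\gamma/2$.

For each $s<t$, apply Lemma 5.1(b) to the vectors
$$\big(\phi_s(Y^i_{\le s}),\ (\phi_{s+1}(Y^i_{\le s}a))_{a\in\Sigma}\big)\in\mathbb R^r,$$
and separately to the vectors $\psi_s(Z^j_{>s})$. For $s=t$, apply it to $\phi_t(Y^i)$. Set $c_0=\omega_t=e_1$. Except with probability $2tr/(N+1)\le\gamma/2$, we obtain $c_s,\omega_s\in[-1,1]^N$, each with at most $r$ nonzero entries, such that for all $s\in[t]$,
$$\sum_{i\ge1}c_{s,i}\phi_s(Y^i_{\le s})=\phi_s(y_{\le s})=\sum_{i\ge1}c_{s-1,i}\phi_s(Y^i_{<s}y_s),\tag{3}$$
$$\sum_{j\ge1}\omega_{s,j}\psi_s(Z^j_{>s})=\psi_s(y_{>s}).\tag{4}$$
Assume both events hold. The vectors $c=(c_1,\dots,c_t)$ and $\omega=(\omega_1,\dots,\omega_t)$ have Euclidean norm at most $R$.

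*The system.* By (3), coordinate $(s,j)$ of $Ac-b$ would vanish if $F$ were replaced by $G_s$. So its absolute value is at most $2\sum_{i\ge1}\mathrm{err}_s(Y^i,Z^j)$. Summing over coordinates gives $\|Ac-b\|_2\le2\eta\le\rho R$.

*The transposed system.* By (4), for every $i\ge1$ and $a\in\Sigma$,
$$\Big|\sum_{j\ge1}\omega_{s,j}F(Y^i_{<s}aZ^j_{>s})-F(Y^i_{<s}ay_{>s})\Big|\le\sum_{j\ge0}\mathrm{err}_s(Y^i,Z^j).\tag{5}$$
Block $t$ of $A^\top\omega-o$ is zero, and block $s<t$ is $H_s^\top\omega_s-H_{s+1,y_{s+1}}^\top\omega_{s+1}$. Apply (5) at $s$ with $a=Y^i_s$, and at $s+1$ with $a=y_{s+1}$. This compares coordinate $i$ of both terms with the same number, $F(Y^i_{\le s}y_{>s})$. Summing gives $\|A^\top\omega-o\|_2\le2\eta\le\rho R$.

*The output.* We have $\hat F(y)=o^\top\hat c$, where $\hat c$ minimizes $\|A\hat c-b\|^2+\rho^2\|\hat c\|^2$. Comparison with $c$ gives $\|A\hat c-b\|\le\sqrt2\rho R$ and $\|\hat c\|\le\sqrt2R$. Therefore
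$$|o^\top(\hat c-c)|\le\|\omega\|\,\|A(\hat c-c)\|+\|o-A^\top\omega\|\,\|\hat c-c\|\le2(1+\sqrt2)\rho R^2\le\frac{5\gamma}6.$$
Finally, $o^\top c=\sum_{i\ge1}c_{t,i}F(Y^i)$. By (3), this is within $\sum_{i\ge0}\mathrm{err}_t(Y^i,Z^1)\le\eta\le\gamma/12$ of $F(y)$. ∎

Lemma 5.6 needs no bound on $F$. The range enters only through the condition number in the next lemma.

**Lemma 5.7.** Suppose $|F|\le\Lambda$, and fix the tables. For every $\gamma'\in(0,1)$, there is a quantum program of size $\mathrm{poly}(t,r,\Lambda,1/\gamma,1/\gamma')$ that, on every $y$, outputs $\hat F(y)$ to within $\gamma$ with probability at least $1-\gamma'$.

*Proof.* Let $A_s$ be block row $s$ of $A$, and let $\sigma=3N^2\Lambda^2$. Since $\|A_s\|^2\le2N^2\Lambda^2$, the matrix
$$C_s=I-\frac1\sigma\Big(A_s^\top A_s+\frac{\rho^2}tI\Big)$$
is a positive semidefinite contraction. It depends only on $y_s$. The vector $\xi=A^\top b$ depends only on $y_1$, and $\|\xi\|,\|o\|\le\sigma$.

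The average of the $C_s$ is $\bar C=I-(A^\top A+\rho^2I)/(t\sigma)$, whose norm is at most $1-\rho^2/(t\sigma)$. Hence
$$\hat F(y)=\frac1{t\sigma}\sum_{j\ge0}o^\top\bar C^j\xi .$$
The terms with $j\ge J$ contribute at most $\sigma^2\rho^{-2}e^{-J\rho^2/(t\sigma)}$. This is at most $\gamma/2$ for a polynomially large $J$.

Work on $\mathbb C\oplus\mathbb C^{tN}$, with $e_0$ spanning the first summand. For a real contraction $C$, the Kraus operators $1\oplus C$ and $0\oplus\sqrt{I-C^\top C}$ define a channel. This channel multiplies the lower-left block of the density matrix by $C$.

Start in the state $(e_0+e_1)/\sqrt2$ and choose $j$ uniformly from $\{0,\dots,J-1\}$. Apply the channels of the following contractions, in order:

1. $\xi e_1^\top/\sigma$;
2. $C_s$, for $j$ independent uniform choices of $s\in[t]$;
3. $e_1o^\top/\sigma$.

Then measure the observable $e_0e_1^\top+e_1e_0^\top$. The outcome lies in $\{-1,0,1\}$ and has mean $(J\sigma^2)^{-1}\sum_{j<J}o^\top\bar C^j\xi$. Multiplied by $J\sigma/t$, this mean is within $\gamma/2$ of $\hat F(y)$. Repeat polynomially many times, reusing the space and keeping the sum in a counter. Hoeffding's inequality completes the proof. ∎

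### 5.4 The two-copy lower bound

**Lemma 5.8.** Let $n=3\ell$ and $\chi=(-1)^{\mathrm{GIP}}$. If $|F|\le\Lambda$ and $(F,P_2)$ is $(\epsilon,d)$-spliceable with $\epsilon\le1$, then
$$|\mathbb E_x\,\chi(x)F(xx)|\le\frac2n+\mathrm{poly}(n,d,\Lambda)\big(\sqrt\epsilon+(3/4)^{\ell/4}\big).$$

*Proof. Moving the cut.* Across cut $s$, the function $G_s-G_{s+1}$ has rank at most $3d$. On $Y_{\le s}Z_{>s}$ with independent $Y,Z\sim P_2$, both terms are within $\epsilon$ of $F$ on average. By Lemma 5.1(c),
$$\mathbb E\sqrt{|G_s(y)-G_{s+1}(y)|}\le\sqrt{6d\epsilon}$$
whenever $y_{\le s}$ and $y_{>s}$ each have their marginal law under $P_2$, however they are coupled.

Put $\theta=2n\sqrt{6d\epsilon}$. For uniform $a,b\in\{0,1\}^\ell$, write $W(m,m')=amb\,am'b$. Suppose that each of $m,m'$ is uniform and independent of $(a,b)$. Then the marginal condition holds for $W(m,m')$ at every $s\in[2\ell,4\ell]$. For $xx$ it holds at every $s$, and $\mathbb E|(F-G_{2n})(xx)|\le\epsilon$. Since the square root is subadditive,
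$$\mathbb E\sqrt{|(G_{2\ell}-G_{4\ell})(W(m,m'))|}\le\theta,\qquad\mathbb E\sqrt{|(F-G_{2\ell})(xx)|}\le\theta.\tag{6}$$

*Decomposing the logit.* Set $\gamma=1/(n\Lambda)$, $N=\lceil2d/\gamma\rceil$ and $V=2d\Lambda N^4/\gamma^2$. Let $x=amb$ be uniform, and draw independent uniform blocks $m^1,\dots,m^N$. Apply Lemma 5.1(b), once conditionally on $a$ and once conditionally on $b$. Except with probability $\gamma$, there are coefficients in $[-1,1]$ with
$$\phi_{2\ell}(am)=\sum_i\alpha_i(a,m)\,\phi_{2\ell}(am^i),\qquad\psi_{4\ell}(mb)=\sum_j\beta_j(m,b)\,\psi_{4\ell}(m^jb).\tag{7}$$

Let $\Gamma_{ij}(a,b)=G_{4\ell}(W(m^i,m^j))$. The mean of $|G_{4\ell}|$ on independent prefixes and suffixes is at most $2\Lambda$. So Lemma 5.1(c) gives $\mathbb E\sqrt{|\Gamma_{ij}|}\le\sqrt{2d\Lambda}$. By Markov's inequality and a union bound, all $|\Gamma_{ij}|$ are at most $V$ except with probability $\gamma$.

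Let $\mathcal E$ be the event that both representations in (7) exist and all $|\Gamma_{ij}|\le V$. On $\mathcal E$, define $\tilde F=\sum_{i,j}\alpha_i\beta_j\Gamma_{ij}$. By (7),
$$G_{2\ell}(xx)=\sum_i\alpha_iG_{2\ell}(W(m^i,m)),\qquad\tilde F=\sum_i\alpha_iG_{4\ell}(W(m^i,m)).$$
Thus (6) gives $\mathbb E\,1_{\mathcal E}|F(xx)-\tilde F|^{1/2}\le(N+1)\theta$. On $\mathcal E$ we also have $|F(xx)-\tilde F|\le2N^2V$. Hence
$$\mathbb E\,1_{\mathcal E}|F(xx)-\tilde F|\le(N+1)\theta\sqrt{2N^2V}.$$

*Bounding the correlation.* Fix $m^1,\dots,m^N$. Then $1_{\mathcal E}$ is a product of three indicators, depending on $(a,m)$, $(m,b)$ and $(a,b)$ respectively. So Lemma 5.2 applies to each of the $N^2$ terms of $1_{\mathcal E}\tilde F/V$. Altogether,
$$|\mathbb E\,\chi(x)F(xx)|\le2\gamma\Lambda+(N+1)\theta\sqrt{2N^2V}+N^2V(3/4)^{\ell/4}.\qquad∎$$

### 5.5 Proof of the main theorems

*Proof of Theorem 1.4.* Let $\gamma=\delta/(CTq)$ for a large constant $C$. The distribution of the first token is built into $\Pi_1$.

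Fix $t\ge1$. For each $z$, the pair $(L(z\mid\cdot),M_{1:t})$ is $(q^2\varepsilon,d)$-spliceable, so Lemma 5.6 applies if $c$ is small enough. By averaging, fix tables for which the failure probability over $y$ is at most $\gamma$. Call $y$ *good* if all $q$ predictors are $\gamma$-accurate on it. This has probability at least $1-q\gamma$.

The program $\Pi_{t+1}$ first estimates each logit using Lemma 5.7 and retains only the largest estimate $\hat m$. It then performs up to $J=\lceil e^2q\log(1/\gamma)\rceil$ rounds of rejection sampling. In each round it draws a uniform $z$, computes a fresh estimate $\hat L$ of its logit, and outputs $z$ with probability $\min\{1,e^{\hat L-\hat m-1}\}$. If no round succeeds, it outputs an arbitrary token. Only a constant number of estimates and counters are stored, so the size is polynomial.

Take $\gamma'=\gamma/(q+J)$ and let $y$ be good. At a cost of $\gamma$ in total variation, replace the law of every estimate by its law conditioned on being within $2\gamma$ of the logit. Given $\hat m$, the rounds are then i.i.d. Each outputs $z$ with probability within a factor $e^{\pm2\gamma}$ of $e^{L(z\mid y)-\hat m-1}/q$, and succeeds with probability at least $e^{-2}/q$. So the output is within $O(\gamma)$ of $M(\cdot\mid y)$.

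The total expected error is $O(Tq\gamma)\le\delta$. The last claim of the theorem follows by coupling the two processes token by token. ∎

*Proof of Theorem 1.5.* Let $\gamma=\delta/(Cnq)$. Run the sampler for token $t$ independently $\lceil\gamma^{-4}\rceil$ times, and let $\hat p$ be the frequency of $z$. Define $f_{t,z}(x_{<t})=\mathbb E\log(\hat p+\gamma)$. This is the expected output of a polynomial-size quantum program with outputs bounded by $\log(1/\gamma)$.

Writing $p_z=Q(z\mid x_{<t})$, we have
$$|f_{t,z}(x_{<t})-\log(p_z+\gamma)|\le\mathbb E|\hat p-p_z|/\gamma\le\gamma.$$
So the softmax of these scores is within $O(q\gamma)\le\delta/n$ of $Q(\cdot\mid x_{<t})$. Apply Lemma 5.5 to the layout $\mathrm{echo}$. ∎

*Proof of Theorem 1.3.* Suppose a polynomial-size quantum program computes $g$ with error probability at most $\eta=\Theta(n^{-c})$. Let $f(x)$ be the expectation of $(-1)^{\text{output}}$. By Markov's inequality, $\chi(x)f(x)\ge1/2$ for all but a $4\eta$ fraction of $x$.

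Apply Lemma 5.5 to the layout consisting of $k$ copies of $x$ and one answer. Use $\varepsilon=2^{-n}$, and give the answers $0$ and $1$ the scores $\pm\log(1/\eta)f$. This yields a $k$-copy family with loss at most $\eta+4\eta(1+2\log(1/\eta))$. Since $c$ was arbitrary, $\mathsf{HeurBQL/poly}\subseteq\mathsf{LLR}_k$.

Conversely, take a $k$-copy family with loss $O(n^{-c})$. Since $1-u\le-\log u$, its answer is wrong with probability $O(n^{-c})$. For large $n$, Theorem 1.4 applies with $\delta=n^{-c}$. Run its last program on $x^k$, which requires reading only $x$. The error probability is $O(n^{-c})+\delta+\varepsilon$. This proves part 1.

For $k=2$, part 2 follows from Lemmas 5.3 and 5.8 and inequality (2). For $k=1$, apply Lemma 5.3 and define $F'(xx')=F(x)$. Then $(F',P_2)$ is spliceable with the same parameters as $(F,P_1)$, because cuts in the first copy are unchanged and cuts in the second have rank one. So Lemma 5.8 applies again. ∎

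### 5.6 Implications

**Corollary 5.9 (Approximate versus exact rank).** There is $c>0$ such that the following holds for all large $n=3\ell$ and all $\varepsilon\in(0,1)$. Some model $M$ on $\{0,1\}^{3n+1}$ has $\varepsilon$-approximate logit rank $O(n)$ and range $O(n^2+\log(1/\varepsilon))$, yet $\mathrm{KL}(M\|M')\ge1/2$ for every $M'$ whose exact logit rank and range are at most $2^{cn}$.

*Proof.* A program of length $n$ and dimension 4 computes $\chi=(-1)^{\mathrm{GIP}}$ by storing a parity and a partial product. Apply Lemma 5.5 with three copies and scores $\pm n\chi$ to obtain $M$.

Let $M'$ have exact rank $D$ and range $\Lambda'$. By the equivalence in [GLS25a], its last logit has the form $F'(y)=o^\top U_{3n,y_{3n}}\cdots U_{1,y_1}\xi$ with $D\times D$ matrices. On $y=xxx$, this product has six segments, which depend alternately on $a$ and on $mb$. So $F'(xxx)$ has rank at most $D^5$ as a matrix indexed by $a$ and $mb$.

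Applying Lemma 5.1(a) to its rows and then Lemma 5.2 gives
$$|\mathbb E\,\chi(x)F'(xxx)|\le D^5\Lambda'(3/4)^{n/12},$$
which is $o(1)$ for small $c$. By (2), $M'$ has loss at least $\log2-o(1)$. Under $M$, the prefix is a uniform $xxx$ with probability $\kappa=1-o(1)$, and the answer is then correct with probability $1-o(1)$. The chain rule gives $\mathrm{KL}(M\|M')\ge\log2-o(1)$. ∎

**Corollary 5.10 (Worst case).** A function $g$ is in $\mathsf{BQL/poly}$ if and only if some 3-copy family with $\varepsilon\le8^{-n}$ satisfies $M_n(g(x)\mid xxx)\ge2/3$ for every $x$.

*Proof.* Given a bounded-error program, define $f$ as in the proof of Theorem 1.3. Then $\chi f\ge1/3$ everywhere, and Lemma 5.5 with scores $\pm3f$ gives the family.

Conversely, in such a family $\chi(x)F(xxx)>1/3$ for every $x$. Each pair of prompts has probability $4^{-n}$. So Lemma 5.3 gives $\mathrm{err}_s\le48\Lambda2^{-n}$ on *every* pair of well-formed texts. Hence $F$ is spliceable with this error under every distribution on prompts.

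By Lemmas 5.6 and 5.7, for every such distribution some program of a fixed polynomial size computes $g$ with probability $0.9$. By the minimax theorem, a mixture of these programs does so on every $x$. By Hoeffding's inequality and a union bound, a uniform mixture of $O(n)$ of them succeeds with probability $2/3$ on every $x$. ∎

The learner of [GLS25b] depends only logarithmically on the size of the logits, so exponentially large logits are also of interest. We use the standard description of $\mathsf{PL/poly}$ as the signs of polynomial-size linear branching programs with integer entries of polynomial bit length [AO96]. Such programs compute determinants of integer matrices whose entries are affine in the input bits [MV97].

**Corollary 5.11 (Large logits).** In Definition 1.2, allow $\Lambda\le2^{\mathrm{poly}(n)}$ and replace the loss by the probability of a wrong answer. For $3\le k\le\mathrm{poly}(n)$, the resulting class is $\mathsf{HeurPL/poly}$. This is the class of $g$ that, for every $c$, agree with some function in $\mathsf{PL/poly}$ on all but an $O(n^{-c})$ fraction of inputs.

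*Proof.* Let $f$ be an integer program. Replacing it by $2f-1$, we may assume it never vanishes. Lemma 5.5 with scores $\pm nf$ and $\varepsilon=2^{-n}$ gives a family that outputs its sign with error $e^{-\Omega(n)}$.

Conversely, suppose a family errs with probability $\eta$. Then $\chi(x)F(x^k)\ge1/2$ outside a $4\eta$ fraction of inputs. Round $F$ to multiples of $2^{-n}$, which keeps the splicing error negligible. Apply Lemma 5.6 with $P=M_{1:kn}$ and $\gamma=n^{-c}$ for an integer $c$. For suitable tables, $\hat F(x^k)$ has sign $\chi(x)$ outside a $4\eta+\gamma+\varepsilon$ fraction of inputs.

The entries of $K=A^\top A+\rho^2I$ and $\xi=A^\top b$ are affine in $x$, with rational coefficients of polynomial bit length. Moreover $\det K>0$, and
$$\hat F\cdot\det K=-\det\begin{pmatrix}K&\xi\\o^\top&0\end{pmatrix}.$$
After clearing denominators, the sign of $\hat F$ is therefore in $\mathsf{PL/poly}$. ∎

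## 6 Conclusions and Future Directions

Approximately low logit rank describes a much larger class than the linear recurrences that motivated it. After three copies of the prompt, it contains every logspace computation, and hence every function computed by a constant-depth, log-precision transformer [MS23]. Our models agree with such a transformer only on well-formed text, so this does not show that the transformer itself has low logit rank.

**Two copies.** We have shown that two copies are weaker than three, but have not characterized what they compute.

**Problem 6.1.** Can every function in $\mathsf{LLR}_2$ be computed, with small loss, by models of polynomial exact logit rank?

**Small logits.** The range in Construction 1 grows with the length of the program, whereas real models have small logits.

**Problem 6.2.** Do three copies still capture quantum logspace when the range is polylogarithmic?
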